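# CHARACTERIZING THE COHERENT GAUSSIAN INTERPRETATIONS OF CHAIN GRAPHS

Claude

*Autonomous unpublished manuscript*

A chain graph (CG) can be read as a statistical model in several ways, the best known being the Lauritzen–Wermuth–Frydenberg (LWF) and Andersson–Madigan–Perlman (AMP) interpretations. We determine all rules that assign a nonsingular Gaussian model to every CG and satisfy four conditions: each model is a closed connected smooth manifold, deleting an edge gives a proper submodel, an isolated vertex is an independent variable, and mutually adjacent vertices that the rest of the graph does not distinguish may be replaced by invertible linear combinations. Conditional independence is not assumed. There are exactly 48 such *coherent* rules, each determined by its values on six graphs with three vertices. Of these, 28 are defined by conditional independences and four are block-recursive. Exactly four extend the usual models of both undirected and acyclic directed graphs: LWF, AMP, and two rules that involve Verma constraints and appear to be new. Among these four, AMP is the only one for which equivalence of graphs is decided by subgraphs on three vertices.

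**1. Introduction.** A graphical model uses a graph, with one vertex for each variable, to specify a family of multivariate distributions. Chain graphs allow lines and arrows together, provided that they form no semi-directed cycle, and so include both undirected graphs (UG) and acyclic directed graphs (ADG). The graph alone does not determine the model. In $a\to b-c$, the LWF Markov property of Lauritzen and Wermuth [11] and Frydenberg [9] reads the missing edge as the conditional independence (CI) $a\perp c\mid b$, whereas the AMP property of Andersson, Madigan and Perlman [1] reads it as $a\perp c$. Together with the multivariate regression property of Cox and Wermuth [4] and a property dual to AMP, these are the four types listed by Drton [7].

Andersson and Perlman [2] point to two features of the AMP property. It extends the UG and ADG properties, and its Markov equivalence is decided by configurations of three vertices, the triplexes. Their theory of AMP essential graphs rests on the second feature. This raises a question that precedes any choice among the known types. Which interpretations of a CG are possible at all, and do these two features single out AMP?

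We answer this question for Gaussian models, under four conditions on the assignment of models to graphs: smoothness, nesting, independence of isolated vertices, and invariance under grouping of variables (Definition 2.1). The conditions do not say what a missing edge means or how many parameters an edge carries. Nevertheless they force every graph with three vertices and two edges to express a marginal or a conditional independence, and these choices determine the model of every CG.

Earlier unifications proceed by construction. Lauritzen and Sadeghi [10] give a common separation criterion for graphs with four kinds of edges, Peña [14] combines Gaussian LWF and AMP arrows in one graph, and Meek and Sadeghi [12] characterize a broad family of separable graphical models. These works study specified interpretations, whereas our aim is to exclude all others. Draisma, Kuhnt and Zwiernik [5] and Draisma and Zwiernik [6] compute the linear groups that preserve the usual models of UGs and of CGs without flags. We go in the opposite direction and recover the models from invariance, in the spirit of Čencov's [3] characterization of the Fisher metric. Without invariance there are many further possibilities, such as the logarithmic parametrizations of Rybak, Battey and Bharath [17].

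In Section 3 we construct 48 coherent rules (Theorem 3.1). Section 4 studies the tangent spaces of an arbitrary coherent rule, and Section 5 shows that the list is complete (Theorem 5.1). Section 6 identifies the rules defined by CIs, for which the grouping condition turns out to be automatic (Theorem 6.1), and the recursive rules (Theorem 6.2). It ends with the four coherent extensions of the UG and ADG models and the characterization of AMP (Theorem 6.3). Open questions are listed in Section 7.

**2. Graphical terminology and coherent rules.** We write $G\equiv(V,E)$ for a CG, where $|E|$ counts each line or arrow once, and $G_\alpha$ for the subgraph induced on $\alpha\subseteq V$. We write $G\le H$ if $G$ is obtained from $H$ by deleting edges, and $H-ac$ for the result of deleting the edge between $a$ and $c$.

A CG $K$ is *complete* if any two vertices are adjacent. Its chain components, called *blocks*, are then linearly ordered by the arrows. For a block $A$, the unions of the earlier and of the later blocks are $A^<$ and $A^>$. A *completion* of $G$ is a complete CG $K\ge G$. Ordering the chain components of $G$ compatibly with its arrows always gives a completion.

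A nonempty set $\alpha$ of pairwise adjacent vertices is a *cluster* if each $w\notin\alpha$ is a parent of all of $\alpha$, a child of all of $\alpha$, a neighbor of all of $\alpha$, or adjacent to none of $\alpha$. Every singleton is a cluster. A *vee* is a CG on three vertices $a,b,c$ in which only $a$ and $c$ are nonadjacent.

Let $\mathbf P(V)$ be the cone of positive definite $V\times V$ matrices. We identify $\Sigma\equiv(\sigma_{uv})\in\mathbf P(V)$ with the distribution of $X\sim N(0,\Sigma)$. Conditional covariances are written $\Sigma_{AB\cdot S}$, so $a\perp c\mid S$ means $\sigma_{ac\cdot S}=0$. Angle brackets denote linear span, $e_v$ is a coordinate vector, and $\mathbb R^\alpha=\langle e_v:v\in\alpha\rangle$. The group $GL(\alpha)$ acts as the identity outside $\alpha$, and $g\cdot\Sigma=g\Sigma g^T$.

DEFINITION 2.1. A *rule* $\mathcal N$ assigns to every finite CG $G\equiv(V,E)$ a set $\mathcal N(G)\subseteq\mathbf P(V)$, compatibly with relabeling of the vertices. It is *coherent* if:

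- C1 (*smoothness*): $\mathcal N(G)$ is a nonempty, connected, relatively closed $C^1$ submanifold of $\mathbf P(V)$, embedded and without boundary.
- C2 (*nesting*): $\mathcal N(G-ac)\subsetneq\mathcal N(G)$ for every edge $ac$ of $G$.
- C3 (*isolation*): If $z$ is isolated, then $\mathcal N(G)=\{\Sigma\oplus t:\Sigma\in\mathcal N(G_{V\setminus z}),\ t>0\}$. For $V=\{z\}$ this means $\mathcal N(G)=(0,\infty)$.
- C4 (*grouping*): $\mathcal N(G)$ is invariant under $GL(\alpha)$ for every cluster $\alpha$ of $G$.

For a singleton, C4 says that the unit of measurement is irrelevant. In general it says that a cluster may be regarded as one vector-valued variable with no preferred basis.

The following fact will be used often.

(2.1) If $M\subseteq M'$ both satisfy C1 and have the same dimension, then $M=M'$.

Indeed, $M$ is then both open and closed in $M'$.

LEMMA 2.1. *Let $\mathcal N$ satisfy* C1–C3.

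(a) *$\dim\mathcal N(G)=|V|+|E|$, and $\mathcal N(K)=\mathbf P(V)$ for complete $K$.*

(b) *$I\in\mathcal N(G)$, and the tangent space at $I$ consists of the symmetric matrices that vanish at all nonadjacent pairs. Thus the variances and the covariances of adjacent pairs are local coordinates on $\mathcal N(G)$ near $I$.*

PROOF. (a) Add edges one at a time, passing from the edgeless graph through $G$ to a completion. The dimension starts at $|V|$ by C3 and rises at each step by C2 and (2.1). It ends at no more than $|V|+\binom{|V|}2$. Hence each step adds exactly one, and the last model is $\mathbf P(V)$ by (2.1).

(b) By (a), C2 and C3, the model contains all positive diagonal matrices and, for each edge $uv$, the set $\mathbf P(\{u,v\})\oplus I$. These already supply $|V|+|E|$ independent tangent directions. □

The *inverse* of a rule assigns $\{\Sigma^{-1}:\Sigma\in\mathcal N(G)\}$ to $G$. Its *reverse* assigns to $G$ the model of the graph with all arrows reversed. Both operations preserve each of C1–C4.

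**3. Construction of the coherent rules.** Let $\Theta$ be the set of the 48 vectors
$$\theta=(s,\varepsilon,\delta,p,q,r),\qquad s=\pm1,\quad \varepsilon,\delta,p,q,r\in\{0,1\},\quad \varepsilon\delta=0 .$$

DEFINITION 3.1. For $\theta\in\Theta$, let $\mathcal M_\theta(G)$ be the set of $\Sigma\in\mathbf P(V)$ that can be written as
$$\Sigma^s=\Omega+N+N^T+\varepsilon N\Omega^{-1}N^T+\delta N^T\Omega^{-1}N,\qquad N=\Omega^p\Lambda\Omega^q .\tag{3.1}$$
Here $\Omega\in\mathbf P(V)$, the off-diagonal entry $(\Omega^{1-2r})_{ac}$ vanishes unless $a-c\in G$, and $\Lambda_{ca}$ vanishes unless $a\to c\in G$.

Inversion changes the sign of $s$. Reversal transposes $N$, so it exchanges $\varepsilon$ with $\delta$ and $p$ with $q$. By these two operations every $\theta$ can be made *standard*, meaning that $s=1$ and $\delta=0$.

Let $\theta$ be standard and let $K$ be complete. Every $\Sigma\in\mathbf P(V)$ has a unique representation
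$$\Sigma=\Omega+N+N^T+\varepsilon N\Omega^{-1}N^T\tag{3.2}$$
with $\Omega$ positive definite and block diagonal and $N$ strictly block lower triangular. This is obvious for $\varepsilon=0$. For $\varepsilon=1$ it is the block Cholesky decomposition $\Sigma=(I+N\Omega^{-1})\Omega(I+N\Omega^{-1})^T$; zeros in the Cholesky factor of $\Sigma$ are used, for example, in [16]. Explicitly, for each block $A$,
$$\Omega_{AA}=\Sigma_{AA\cdot S},\qquad N_{A^>A}=\Sigma_{A^>A\cdot S},\qquad S=\begin{cases}\varnothing,&\varepsilon=0,\\ A^<,&\varepsilon=1.\end{cases}\tag{3.3}$$
We call $(\Omega,N)$ the *coordinates* of $\Sigma$ for $K$. If $g$ is invertible and block diagonal, the coordinates of $g\cdot\Sigma$ are $(g\Omega g^T,gNg^T)$.

The map $\Sigma\mapsto(\Omega^{1-2r},\Lambda)$, where $\Lambda=\Omega^{-p}N\Omega^{-q}$, is a diffeomorphism of $\mathbf P(V)$ onto an open set. It has one component for each vertex and each edge of $K$. For $G\le K$, the set $\mathcal M_\theta(G)$ is obtained by equating the components of the missing edges to zero. In particular,
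$$\mathcal M_\theta(G)=\bigcap\{\mathcal M_\theta(K-ac): ac\text{ is an edge of }K\text{ but not of }G\}.\tag{3.4}$$
By inversion and reversal, (3.4) holds for all $\theta\in\Theta$.

LEMMA 3.1. *Each $\mathcal M_\theta$ is coherent.*

PROOF. We may take $\theta$ standard. By the preceding description, $\mathcal M_\theta(G)$ is a closed submanifold of dimension $|V|+|E|$. Replacing $N$ by $tN$, $0\le t\le1$, keeps (3.2) positive definite: use convexity if $\varepsilon=0$ and the Cholesky form if $\varepsilon=1$. At $t=0$ the admissible matrices $\Omega^{1-2r}$ form a convex set. Hence the model is connected. This proves C1, and C2 and C3 are immediate.

For C4, suppose first that all edges within the cluster $\alpha$ are lines. An element $g\in GL(\alpha)$ multiplies $\Omega^{1-2r}$ and $\Lambda$ on the left by $g$ or $g^{-T}$, and on the right by $g^T$ or $g^{-1}$. Since $\alpha$ is a cluster, the required zeros are preserved.

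Suppose next that $\alpha$ contains an arrow $u\to v$. No $w\notin\alpha$ is a neighbor of $\alpha$, since $w-u\to v-w$ would be a semi-directed cycle. Thus $\{u\}$ is a chain component of $G_{(V\setminus\alpha)\cup u}$. Order the chain components of this graph. Replacing $\{u\}$ by the ordered chain components of $G_\alpha$ gives a completion $K$ of $G$. Replacing it by the single block $\alpha$ gives a completion $K'$ of the CG $G'$ in which the edges within $\alpha$ are changed to lines. By the first case it suffices to show that $\mathcal M_\theta(G)=\mathcal M_\theta(G')$.

Let $(\Omega,N)$ and $(\Omega',N')$ be the coordinates of $\Sigma$ for $K$ and $K'$. By (3.3) they agree in all columns outside $\alpha$. Also $N_{\alpha^>\alpha}=N'_{\alpha^>\alpha}C$ for an invertible $C$. For $\varepsilon=0$ we have $C=I$. For $\varepsilon=1$ this holds because the successive residuals within $\alpha$ are an invertible linear transformation of the residual of $X_\alpha$ given $X_{\alpha^<}$.

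Missing edges that avoid $\alpha$ therefore impose identical conditions in the two coordinate systems. A vertex $a\in\alpha^<$ nonadjacent to $\alpha$ imposes $(N\Omega^{-q})_{\alpha a}=0$, and a vertex $c\in\alpha^>$ nonadjacent to $\alpha$ imposes $(\Omega^{-p}N)_{c\alpha}=0$. Each of these is equivalent to its primed version. □

For a given rule, call a vee *marginal* if its model is $\{a\perp c\}$ and *conditional* if its model is $\{a\perp c\mid b\}$. Both sets satisfy C1, and inversion exchanges them.

THEOREM 3.1. *The rules $\mathcal M_\theta$, $\theta\in\Theta$, are coherent and distinct. Under each of them every vee is marginal or conditional. For $s=1$ the types are as follows, and for $s=-1$ they are the opposite.*

| Vee | Graph | Conditional iff |
|---|---|---|
| 2-dipath | $a\to b\to c$ | never |
| fork | $a\leftarrow b\to c$ | $\varepsilon=1$ |
| immorality | $a\to b\leftarrow c$ | $\delta=1$ |
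| flag | $a\to b-c$ | $p=1$ |
| antiflag | $a-b\to c$ | $q=1$ |
| undirected | $a-b-c$ | $r=1$ |

PROOF. Distinctness follows from the table. By (2.1) it suffices to verify that the stated independence holds when $s=1$.

For the undirected vee, $\Sigma=\Omega$. For the 2-dipath, (3.1) gives $\sigma_{ac}=0$. For the fork it gives $\sigma_{ac}=\varepsilon N_{ab}N_{cb}/\Omega_{bb}$, which equals $\sigma_{ab}\sigma_{cb}/\sigma_{bb}$ if $\varepsilon=1$.

For the flag put $T=\{b,c\}$. Then $\Sigma_{Ta}=N_{Ta}$ is a multiple of $\Omega_{TT}^pe_b$, and $\Sigma_{TT}=\Omega_{TT}+\varepsilon N_{Ta}N_{Ta}^T/\Omega_{aa}$. If $p=0$, then $\sigma_{ac}=0$. If $p=1$, both $\Sigma_{Ta}$ and $\Sigma_{Tb}$ are multiples of $\Omega_{TT}e_b$, so $a\perp c\mid b$. The two remaining rows follow by reversal. □

**4. Local properties of coherent rules.** In this section and the next, $\mathcal N$ is an arbitrary coherent rule. We study it by adding a vertex $z$ and asking in which directions the model allows $X_z$ to depart from independence.

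DEFINITION 4.1. Let $H$ be a CG on $V\cup\{z\}$, $z\notin V$, and let $\Sigma\in\mathcal N(H_V)$. By C2 and C3, $\Sigma\oplus1\in\mathcal N(H)$. Define
$$L(H;\Sigma)=\{u\in\mathbb R^V: ue_z^T+e_zu^T\text{ is tangent to }\mathcal N(H)\text{ at }\Sigma\oplus1\}.$$

LEMMA 4.1. *Let $\alpha$ be the set of vertices adjacent to $z$ in $H$.*

(a) *$L(H;\Sigma)$ has dimension $|\alpha|$, depends continuously on $\Sigma$, and equals $\mathbb R^\alpha$ at $\Sigma=I$. It contains the column $\Delta_{Vz}$ of every tangent vector $\Delta$ at $\Sigma\oplus1$.*

(b) *If $H'\le H$ and $\Sigma\in\mathcal N(H'_V)$, then $L(H';\Sigma)\subseteq L(H;\Sigma)$. Equality holds if no edge at $z$ has been deleted.*

(c) *If $\beta\subseteq V$ is a cluster of $H$ and $g\in GL(\beta)$, then $L(H;g\cdot\Sigma)=gL(H;\Sigma)$.*

(d) *If $H'$ is $H$ with an isolated vertex added, then $L(H';\Sigma\oplus1)=L(H;\Sigma)\oplus0$.*

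(e) *If $\{a,z\}$ is a cluster of $H$, then $e_a,\Sigma e_a\in L(H;\Sigma)$.*

PROOF. (a) Changing the sign of $X_z$ preserves $\mathcal N(H)$ and fixes $\Sigma\oplus1$. The tangent space therefore splits into the $+1$ and $-1$ eigenspaces of this reflection, and $L(H;\Sigma)$ represents the second. This gives the last assertion. By C1 the tangent space varies continuously with $\Sigma$. The trace of the reflection on it is continuous and integer-valued, hence constant on the connected set $\mathcal N(H_V)$. So both eigenspaces have constant dimension and vary continuously. At $\Sigma=I$ apply Lemma 2.1(b).

Parts (b), (c) and (d) follow from (a), C2, C4 and C3.

(e) The transformations $X_a\mapsto X_a+tX_z$ and $X_z\mapsto X_z+tX_a$ move $\Sigma\oplus1$ along curves in $\mathcal N(H)$. The $z$-columns of their derivatives at $t=0$ are $e_a$ and $\Sigma e_a$. □

Let $G$ be a CG on $V$, let $\alpha\subseteq V$, and let $x\in\{\mathrm{pa},\mathrm{ch},\mathrm{nb}\}$. Form $G^x_\alpha$ by adding $z$ as a parent, child or neighbor, respectively, of exactly the vertices in $\alpha$. For $x=\mathrm{nb}$ we require $\alpha$ to lie in one chain component, so that $G^x_\alpha$ is always a CG. Write $L^x_\alpha(G;\Sigma)=L(G_\alpha^x;\Sigma)$, and $L^x_v$ when $\alpha=\{v\}$. The next lemma shows that the one-dimensional spaces $L_v^x$ control the effect of deleting an edge.

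LEMMA 4.2. *Let $K$ be complete and let $a\ne c$. Add a vertex $z$ that is joined to each $v\neq a$ as $a$ is. Join it to $a$ by a line or, if $\{a\}$ is a block, by either a line or $z\to a$. Let $x(v)$ be the relation of $z$ to $v$. If $\Sigma\in\mathcal N(K-ac)$ and $(u_v)_{v\in V}$ is a basis of $\mathbb R^V$ with $u_v\in L_v^{x(v)}(K;\Sigma)$, then $u_c$ has coefficient zero in the expansions of both $e_a$ and $\Sigma e_a$.*

PROOF. The enlarged graph is a complete CG. Delete $zc$ from it to obtain $H$. By Lemma 4.1(a),(b), $L(H;\Sigma)=\langle u_v:v\ne c\rangle$, and this space equals $L(H-ac;\Sigma)$. Since $\{a,z\}$ is a cluster of $H-ac$, Lemma 4.1(e) applies. □

The finiteness of the classification comes from the following lemma. It is related to Ovchinnikov's [13] description of the order automorphisms of idempotents, but it concerns a map into subspaces and we prove it directly. For idempotent matrices write $Q\preceq R$ if $QR=RQ=Q$.

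LEMMA 4.3. *Let $n\ge3$, and let $\lambda$ assign a one-dimensional subspace of $\mathbb R^n$ to each $n\times n$ idempotent of rank one. Suppose that:*

(i) *$\lambda(Q)=\operatorname{range}Q$ whenever $Q$ is symmetric;*

(ii) *for each idempotent $R$ of rank two, the spaces $\lambda(Q)$ with $Q\preceq R$ lie in a common plane.*

*Then either $\lambda(Q)=\operatorname{range}Q$ for all $Q$, or $\lambda(Q)=\operatorname{range}Q^T$ for all $Q$.*

PROOF. A nonsymmetric $Q$ has the form $\xi\eta^T$, where $\eta^T\xi=1$ and $\xi,\eta$ are linearly independent. We consider only such pairs. Apply (ii) to the orthogonal projection onto $\langle\xi,\eta\rangle$. By (i) the common plane is $\langle\xi,\eta\rangle$ itself. Hence
$$\lambda(\xi\eta^T)=\langle y_1\xi+y_2\eta\rangle$$
for a unique ratio $\mu(\xi,\eta)=[y_1:y_2]$.

Let $\zeta\ne0$ be orthogonal to $\xi$ and $\eta$, and let $Z$ be the orthogonal projection onto $\langle\zeta\rangle$. The idempotent $Q+Z$ has rank two and dominates $Q$, $Z$, $(\xi+\zeta)\eta^T$ and $\xi(\eta+\zeta)^T$. Its plane is $\langle y_1\xi+y_2\eta,\zeta\rangle$. Therefore
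$$\mu(\xi+\zeta,\eta)=\mu(\xi,\eta)=\mu(\xi,\eta+\zeta).\tag{4.1}$$

Fix $\eta$ and write $\xi=\eta/\|\eta\|^2+u$ with $0\ne u\in\eta^\perp$. If $u,u'\in\eta^\perp$ are linearly independent, there is $u''\in\langle u,u'\rangle$ with $(u''-u)^Tu=0$ and $(u''-u')^Tu'=0$. By (4.1), $\mu$ takes the same value at $u$, $u''$ and $u'$. Since $\dim\eta^\perp\ge2$, it follows that $\mu$ is constant for fixed $\eta$. In the same way it is constant for fixed $\xi$.

For linearly independent $\eta,\eta'$ there is $\xi\notin\langle\eta,\eta'\rangle$ with $\eta^T\xi=\eta'^T\xi=1$. Thus $\mu$ is constant. Finally, $(\xi,\eta)$ and $(2\xi,\eta/2)$ give the same $Q$. Hence $[y_1:y_2]=[2y_1:y_2/2]$, that is, $y_1y_2=0$. □

LEMMA 4.4. *Let $K$ be complete and let $v\in T\subseteq V$ with $|T|\ge3$. Assume that either $T$ is a block, or $K$ is an ADG, $T=V$, $x\ne\mathrm{nb}$ and $v$ is the first or last vertex. Let $\Gamma\in\mathbf P(T)$ and an injective linear map $J:\mathbb R^T\to\mathbb R^V$ depend continuously on $\Sigma\in\mathbf P(V)$, with*
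$$\Gamma(g\cdot\Sigma)=g\cdot\Gamma(\Sigma),\qquad J(g\cdot\Sigma)=gJ(\Sigma)g^{-1}\qquad(g\in GL(T)).$$
*Suppose that $L^x_T(K;\Sigma)=J\mathbb R^T$ for all $\Sigma$, and that $L_v^x(K;\Sigma)=\langle Je_v\rangle$ whenever $\Gamma=I$. Then there is $j\in\{0,1\}$ such that $L_v^x(K;\Sigma)=\langle J\Gamma^je_v\rangle$ for all $\Sigma$.*

PROOF. Choose $w\in T\setminus v$, next to $v$ in the order in the ADG case, and put $\beta=\{v,w\}$. Then $\{v\}$ and $T\setminus v$ are clusters of $K_v^x$, while $\beta$ and $T\setminus\beta$ are clusters of $K_\beta^x$.

Each $GL(T)$-orbit contains a point $\Sigma_0$ with $\Gamma(\Sigma_0)=I$. Put $J_0=J(\Sigma_0)$. Since $L_v^x\subseteq L_\beta^x\subseteq L_T^x$, we may define subspaces of $\mathbb R^T$ by
$$\ell(g)=J_0^{-1}g^{-1}L_v^x(K;g\cdot\Sigma_0)\ \subseteq\ \pi(g)=J_0^{-1}g^{-1}L_\beta^x(K;g\cdot\Sigma_0).$$
Let $Q_g=g^{-1}e_ve_v^Tg$ and $R_g=g^{-1}(e_ve_v^T+e_we_w^T)g$. We have $Q_g=Q_{g'}$ iff $g'g^{-1}\in GL(\{v\})\times GL(T\setminus v)$. By Lemma 4.1(c), therefore, $\ell(g)$ depends only on $Q_g$. Likewise the plane $\pi(g)$ depends only on $R_g$.

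Every pair $Q\preceq R$ of ranks one and two has the form $(Q_g,R_g)$, so $\lambda(Q_g)=\ell(g)$ satisfies (ii) of Lemma 4.3. A symmetric $Q$ equals $Q_g$ for an orthogonal $g$. Then $\Gamma(g\cdot\Sigma_0)=I$ and $\ell(g)=\langle g^{-1}e_v\rangle$, so (i) holds as well.

It follows that $\ell(g)=\langle g^{-1}e_v\rangle$ for all $g$, or $\ell(g)=\langle g^Te_v\rangle$ for all $g$. As $\Gamma(g\cdot\Sigma_0)=gg^T$, these are the asserted formulas on the orbit of $\Sigma_0$, with $j=0$ and $j=1$ respectively. For each $j$, the set of $\Sigma$ on whose whole orbit formula $j$ holds is closed. The two sets are disjoint and cover the connected set $\mathbf P(V)$, so one of them is empty. □

**5. Characterization of coherent rules.** We determine the spaces $L_v^x$ first for complete ADGs and then for all complete CGs.

LEMMA 5.1. *For $x\in\{\mathrm{pa},\mathrm{ch}\}$ there are $i_x,f_x\in\{0,1\}$ such that, for every complete ADG $D$ and every $\Sigma$,*
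$$L_\alpha^x(D;\Sigma)=\begin{cases}\Sigma^{i_x}\mathbb R^\alpha&\text{if }\alpha\text{ is an initial segment of }D,\\ \Sigma^{f_x}\mathbb R^\alpha&\text{if }\alpha\text{ is a final segment of }D.\end{cases}$$

PROOF. Let $v$ be the first vertex. If $|V|\ge3$, Lemma 4.4 applies with $\Gamma=\Sigma$ and $J=I$, by Lemma 4.1(a). It gives $L_v^x(D;\Sigma)=\langle\Sigma^je_v\rangle$, where $j$ can depend only on $x$ and $|V|$. If $D'$ is the complete ADG obtained by adding a last vertex, then $L_v^x(D';\Sigma\oplus1)=L_v^x(D;\Sigma)\oplus0$ by Lemma 4.1(b),(d). Thus one exponent $i_x$ is valid for all $|V|\ge1$.

An initial segment $\alpha$ is a cluster of $D_\alpha^x$. Hence $L_\alpha^x(D;\Sigma)$ contains $g^{-1}(g\cdot\Sigma)^{i_x}e_v$ for each $g\in GL(\alpha)$. These vectors are $g^{-1}e_v$ if $i_x=0$ and $\Sigma g^Te_v$ if $i_x=1$. They span $\Sigma^{i_x}\mathbb R^\alpha$, which has the required dimension. Final segments are treated in the same way. □

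LEMMA 5.2. *After inverting and reversing $\mathcal N$ as needed, $i_{\mathrm{pa}}=f_{\mathrm{ch}}=f_{\mathrm{pa}}=0$.*

PROOF. Inversion carries the space $L$ at $\Sigma$ to $\Sigma^{-1}L$ at $\Sigma^{-1}$, so it replaces each exponent $j$ by $1-j$. We may therefore assume that $i_{\mathrm{pa}}=0$.

Add $z\to a$ and $z\to b$ to the graph $a\to b\to c$. Then $\{a,z\}$ is a cluster, so $\Sigma e_a\in\mathbb R^{\{a,b\}}$ by Lemmas 4.1(b),(e) and 5.1. By (2.1), the 2-dipath is marginal. Now regard $c$ as a child added to $a\to b$. The model $\{\sigma_{ac}=0\}$ gives $L_b^{\mathrm{ch}}=\langle e_b\rangle$, so $f_{\mathrm{ch}}=0$.

Reversal exchanges $i_{\mathrm{pa}}$ with $f_{\mathrm{ch}}$ and $i_{\mathrm{ch}}$ with $f_{\mathrm{pa}}$. It remains to exclude $i_{\mathrm{ch}}=f_{\mathrm{pa}}=1$. Assume these values, let $G$ be $a\to b\leftarrow c$, and let $\Sigma\in\mathcal N(G)$. By Lemma 4.1(b), the spaces $L_v^x(G;\Sigma)$ may be computed in any completion. The order $(a,c,b)$ gives
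$$L_a^{\mathrm{pa}}=\langle e_a\rangle,\qquad L_b^{\mathrm{pa}}=\langle\Sigma e_b\rangle,\qquad L_a^{\mathrm{ch}}=\langle\Sigma e_a\rangle .$$
The order $(c,a,b)$ gives $L_a^{\mathrm{ch}}\subseteq\mathbb R^{\{a,b\}}$, so $\sigma_{ac}=0$. On the other hand, $\{a,z\}$ is a cluster of $G^{\mathrm{pa}}_{\{a,b\}}$. Hence $\Sigma e_a\in\langle e_a,\Sigma e_b\rangle$, that is, $a\perp c\mid b$. Thus $\sigma_{ab}\sigma_{bc}=0$ throughout $\mathcal N(G)$, contradicting Lemma 2.1(b). □

Assume this normalization from now on, put $\varepsilon=i_{\mathrm{ch}}$, and use the coordinates (3.2) with this $\varepsilon$. Define the block unit lower triangular matrix $U=I+\varepsilon N\Omega^{-1}$. For a block $A$ and $a\in A$,
$$\mathbb R^V=U\mathbb R^{A^<}\oplus\mathbb R^A\oplus\mathbb R^{A^>},\qquad \Sigma e_a=UN^Te_a+\Omega e_a+Ne_a,\tag{5.1}$$
and the three terms of $\Sigma e_a$ lie in the three summands.

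For a complete ADG $D$ we have
$$L_v^{\mathrm{pa}}(D;\Sigma)=\langle e_v\rangle,\qquad L_v^{\mathrm{ch}}(D;\Sigma)=\langle Ue_v\rangle .\tag{5.2}$$
To see this, let $\alpha$ and $\beta$ be the initial and final segments with $\alpha\cap\beta=\{v\}$. By Lemmas 5.1 and 5.2, the first space lies in $\mathbb R^\alpha\cap\mathbb R^\beta$ and the second in $\Sigma^\varepsilon\mathbb R^\alpha\cap\mathbb R^\beta$. If $\varepsilon=1$, then $\Sigma=U\Omega U^T$, so the latter intersection is $U\mathbb R^\alpha\cap U\mathbb R^\beta$.

LEMMA 5.3. *Let $K$ be complete and $p,q\in\{0,1\}$, and suppose that*
$$L_v^{\mathrm{pa}}(K;\Sigma)=\langle\Omega^pe_v\rangle,\qquad L_v^{\mathrm{ch}}(K;\Sigma)=\langle U\Omega^qe_v\rangle\tag{5.3}$$
*for all $v$ and $\Sigma$. If $\{a\}$ is a block and $c\ne a$, then $\mathcal N(K-ac)\subseteq\mathcal M_\theta(K-ac)$ for $\theta=(1,\varepsilon,0,p,q,r)$ and either value of $r$.*

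PROOF. Put $A=\{a\}$ and apply Lemma 4.2 with $z\to a$. Take $u_v=U\Omega^qe_v$ for $v\in A^<$ and $u_v=\Omega^pe_v$ otherwise. By (5.1) these form a basis. The coefficient of $u_c$ in $\Sigma e_a$ is $(N\Omega^{-q})_{ac}$ if $c\in A^<$, and $(\Omega^{-p}N)_{ca}$ if $c\in A^>$. Since $\Omega_{AA}$ is a scalar, this is a positive multiple of the entry of $\Lambda$ that belongs to the deleted arrow. □

For a complete ADG the matrix $\Omega$ is diagonal, so (5.3) holds for any $p,q$ by (5.2). Lemma 5.3, (3.4) and (2.1) now give
$$\mathcal N(G)=\mathcal M_{(1,\varepsilon,0,0,0,0)}(G)\quad\text{for every ADG }G.\tag{5.4}$$

For $p,q\in\{0,1\}$ define
$$W=I+qN\Omega^{-1}+pUN^T\Omega^{-1}.$$
If $A$ is a block and $u\in\mathbb R^A$, the middle component of $Wu$ in (5.1) is $u$. In particular, $W$ is injective on $\mathbb R^A$.

LEMMA 5.4. *Let $x\in\{\mathrm{pa},\mathrm{ch},\mathrm{nb}\}$, and let $J$ be one of the functions $I,U,W$ of $(\Omega,N)$. Suppose that $L_v^x(D;\Sigma)=\langle Je_v\rangle$ for all complete ADGs $D$ and all $v,\Sigma$. Then there is $j\in\{0,1\}$ such that $L_v^x(K;\Sigma)=\langle J\Omega^je_v\rangle$ for all complete CGs $K$ and all $v,\Sigma$.*

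PROOF. Let $K^\circ$ be $K$ with its lines deleted, and let $D$ be a complete ADG obtained by ordering each block. Suppose that $\Sigma$ has coordinates $(I,N)$ for $K$. These are also its coordinates for $D$, and $\Sigma\in\mathcal N(K^\circ)$ by (5.4). Lemma 4.1(b) then gives
$$L_v^x(K;\Sigma)=L_v^x(K^\circ;\Sigma)=L_v^x(D;\Sigma)=\langle Je_v\rangle .$$
For the block $T$ containing $v$, it follows by dimension that $L_T^x(K;\Sigma)=J\mathbb R^T$.

A block diagonal $g$ transforms $J$ into $gJg^{-1}$. All blocks are clusters of $K_T^x$, so by Lemma 4.1(c) the formula for $L_T^x$ holds for every $\Sigma$. All blocks other than $T$ are clusters of $K_v^x$, so the formula for $L_v^x$ holds whenever $\Omega_{TT}=I$. If $|T|\ge3$, Lemma 4.4 with $\Gamma=\Omega_{TT}$ gives the assertion, with an exponent $j(K,v)$.

Choose $w\in T\setminus v$ and take $\Sigma=\Sigma'\oplus I$, where $\Sigma'\in\mathbf P(\{v,w\})$ is not diagonal. Then $\Omega=\Sigma$, $N=0$ and $J=I$. By Lemma 4.1(b),(d), $L_v^x(K;\Sigma)$ is the corresponding space for the two-vertex graph $v-w$ at $\Sigma'$. Hence $j(K,v)$ does not depend on $K$ or $v$.

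If $|T|\le2$, add two vertices to the block $T$ and evaluate at $\Sigma\oplus I$, whose coordinates are $(\Omega\oplus I,N\oplus0)$. Lemma 4.1(b),(d) gives the same formula. □

By (5.2) and Lemma 5.4 there are $p,q\in\{0,1\}$ for which (5.3) holds for every complete CG. Fix these values, and use them in $W$.

LEMMA 5.5. *There is $r\in\{0,1\}$ such that $L_v^{\mathrm{nb}}(K;\Sigma)=\langle W\Omega^re_v\rangle$ for all complete CGs $K$ and all $v,\Sigma$.*

PROOF. By Lemma 5.4 it suffices to show that $We_v\in L_v^{\mathrm{nb}}(D;\Sigma)$ for a complete ADG $D$. The graph $H=D_v^{\mathrm{nb}}$ has a completion whose only nonsingleton block is $\{v,z\}$. Every missing edge has an endpoint that is a singleton block. By Lemma 5.3, (3.4) and (2.1), $\mathcal N(H)=\mathcal M_\theta(H)$ for $\theta=(1,\varepsilon,0,p,q,0)$.

Extend $\Omega$ by the diagonal entry $1$ at $z$, and extend $N$ and $\Lambda$ by zeros. For small $t$, the matrices
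$$\Omega(t)=\Omega+t(e_ve_z^T+e_ze_v^T),\qquad N(t)=\Omega(t)^p\Lambda\Omega(t)^q$$
define through (3.2) a curve $\Sigma(t)$ in $\mathcal N(H)$ with $\Sigma(0)=\Sigma\oplus1$. At $t=0$,
$$\dot Ne_z=qN\Omega^{-1}e_v,\qquad \dot N^Te_z=pN^T\Omega^{-1}e_v,\qquad N^Te_z=0 .$$
Hence $\dot\Sigma e_z=e_v+\dot Ne_z+U\dot N^Te_z=We_v$. □

We can now state the classification.

THEOREM 5.1. *A rule is coherent if and only if it equals $\mathcal M_\theta$ for some $\theta\in\Theta$. Thus there are exactly 48 coherent rules. Under a coherent rule each of the six vees is marginal or conditional, and these six types determine the rule. All assignments of types occur except those in which the fork and the immorality both differ from the 2-dipath.*

PROOF. By Theorem 3.1 it suffices to prove "only if." The family $\{\mathcal M_\theta\}$ is closed under inversion and reversal, so we may use the normalization of Lemma 5.2. Let $\theta=(1,\varepsilon,0,p,q,r)$, with the values found above.

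Let $K$ be complete and let $ac$ be an edge. Name its endpoints so that $c\in A\cup A^>$, where $A$ is the block of $a$. Let $\Sigma\in\mathcal N(K-ac)$ and apply Lemma 4.2 with $z-a$. By (5.1), (5.3) and Lemma 5.5 we may use the basis
$$u_v=U\Omega^qe_v\ \ (v\in A^<),\qquad u_v=W\Omega^re_v\ \ (v\in A),\qquad u_v=\Omega^pe_v\ \ (v\in A^>).$$
The components of $\Sigma e_a$ and $e_a$ in $U\mathbb R^{A^<}\oplus W\mathbb R^A\oplus\mathbb R^{A^>}$ are given by
$$\begin{aligned}\Sigma e_a&=(1-p)\,UN^Te_a+W\Omega e_a+(1-q)\,Ne_a,\\ e_a&=-p\,UN^T\Omega^{-1}e_a+We_a-q\,N\Omega^{-1}e_a .\end{aligned}$$
The coefficient of $u_c$ vanishes in both.

- If $c\in A$, this says that $(\Omega^{1-r})_{ca}=(\Omega^{-r})_{ca}=0$. For either value of $r$ it follows that $(\Omega^{1-2r})_{ca}=0$.
- If $c\in A^>$, it says that $(1-q)(\Omega^{-p}N)_{ca}=q(\Omega^{-p}N\Omega^{-1})_{ca}=0$. For either value of $q$ it follows that $\Lambda_{ca}=0$.

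Thus $\mathcal N(K-ac)\subseteq\mathcal M_\theta(K-ac)$. By C2 and (3.4), $\mathcal N(G)\subseteq\mathcal M_\theta(G)$ for every CG $G$. Both have dimension $|V|+|E|$, so they are equal by (2.1). □

REMARK 5.1. No one of C1–C4 can be omitted. Each of the following rules satisfies the other three conditions and is not among the $\mathcal M_\theta$. (The LWF and AMP rules are identified in Section 6.)

- Without C1, take the union of the LWF and AMP models.
- Without C2, use LWF for graphs with at most two edges and AMP otherwise.
- Without C3, use LWF for graphs with at most three vertices and AMP otherwise.
- Without C4, take $\Sigma=C\Omega^{-1}C^T$ with $C=(I-B)^{-t}$, where $B$ is supported on the arrows, $\Omega$ is supported on the lines and the diagonal, and $t\notin\{0,\pm1\}$ is a fixed real number.

In the last example, C1–C3 hold because, for any completion, $B\mapsto C$ is a diffeomorphism from the strictly block lower triangular matrices onto the block unit lower triangular ones. The model of $a\to b\to c$ is $2tC_{ca}=(t+1)C_{cb}C_{ba}$, so one obtains a continuum of distinct rules.

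**6. Markov rules and a characterization of the AMP rule.** Call a rule *Markov* if each $\mathcal N(G)$ is the set of all $\Sigma$ that satisfy some collection of statements $a\perp c\mid S$. This covers arbitrary CI statements, since a Gaussian CI between two sets is a conjunction of such statements. Reversal preserves this property. So does inversion, which replaces $S$ by $V\setminus(S\cup\{a,c\})$.

THEOREM 6.1. *The Markov rules that satisfy* C1–C3 *are exactly the 28 rules $\mathcal M_\theta$ with*
$$pq=p\varepsilon=q\delta=0.\tag{6.1}$$
*In particular, all of them satisfy* C4.

PROOF. Suppose that (6.1) holds. We may take $\theta$ standard, so that either $p=0$, or $p=1$ and $\varepsilon=q=0$. Let $A$ and $T$ be the blocks of $a$ and $c$ in a complete $K$, and let $S$ be as in (3.3). By (3.3), $\mathcal M_\theta(K-ac)$ is defined by one CI between $a$ and $c$, with the following conditioning set:

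- for a line, $S$ if $r=0$ and $S\cup(A\setminus\{a,c\})$ if $r=1$;
- for $a\to c$ with $p=0$, $S$ if $q=0$ and $S\cup(A\setminus a)$ if $q=1$;
- for $a\to c$ with $p=1$, $T\setminus c$.

By (3.4) the rule is Markov.

Conversely, let $\mathcal N$ be Markov and satisfy C1–C3. For complete $K$, the model $\mathcal N(K-ac)$ is a proper subset of $\mathbf P(V)$, so it satisfies some statement $u\perp v\mid S$. Its submodels with one edge show that $\{u,v\}=\{a,c\}$. In particular, by (2.1), each vee is marginal or conditional. Retaining only the edges $ab$ and $bc$ of $K$ now shows that

(6.2) $a\perp c\mid S$ holds on $\mathcal N(K-ac)$ for exactly one $S$, namely the set of $b$ for which the edges $ab$ and $bc$ of $K$ form a conditional vee.

After inversion we may assume that the 2-dipath is marginal. Define $\varepsilon,\delta,p,q,r$ from the types of the other vees by the table in Theorem 3.1.

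We use the following observation. Suppose that $a\perp c\mid S$ and $a\perp c\mid S\cup m$ both hold on $\mathcal N(G)$, where $c$ and $m$ are adjacent. Then $\sigma_{am\cdot S}\,\sigma_{cm\cdot S}=0$ on $\mathcal N(G)$. By Lemma 2.1(b) the second factor has nonzero differential at $I$, so its zero set is nowhere dense near $I$. Hence $a\perp m\mid S$ holds on $\mathcal N(G)$ near $I$.

Suppose that $\varepsilon=\delta=1$, and let $G$ be $a\leftarrow b\to m\leftarrow c$. By (6.2), the completions with orders $(c,b,m,a)$ and $(c,b,a,m)$ give $a\perp c$ and $a\perp c\mid m$. So $a\perp m$ near $I$. This fails in the submodel of the conditional fork $a\leftarrow b\to m$. Thus $\varepsilon\delta=0$.

Suppose next that $p=1$ and that $\varepsilon=1$ or $q=1$. Let $G$ have the edges $a\to b$, $b-c$, $m\to b$ and $m\to c$. The completion with $a\to m$ gives $a\perp c\mid b$. The completion with $m\to a$ (if $\varepsilon=1$) or with $m-a$ (if $q=1$) gives $a\perp c\mid\{b,m\}$. So $a\perp m\mid b$ near $I$, and the submodel $a\to b\leftarrow m$ shows that $\delta=1$. By reversal, if $q=1$ and either $\delta=1$ or $p=1$, then $\varepsilon=1$. Any failure of (6.1) would therefore give $\varepsilon=\delta=1$.

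Hence $\theta=(1,\varepsilon,\delta,p,q,r)$ lies in $\Theta$ and satisfies (6.1). The rules $\mathcal N$ and $\mathcal M_\theta$ have the same vees, so the first part of the proof and (6.2) give $\mathcal N(K-ac)\subseteq\mathcal M_\theta(K-ac)$. Equality of the rules follows from (3.4) and (2.1). □

Under the usual ADG interpretation, the 2-dipath and the fork are conditional and the immorality is marginal. This means that $(s,\varepsilon,\delta)=(-1,0,1)$. With $B=-\Omega^{-1}N$, (3.1) then becomes $\Sigma^{-1}=(I-B)^T\Omega(I-B)$, that is,
$$X=BX+Y,\qquad Y\sim N(0,\Omega^{-1}),\qquad \Omega^{1-p}B\Omega^{-q}\text{ supported on the arrows.}\tag{6.3}$$
Missing lines are zeros in the error concentration matrix if $r=0$, and in the error covariance matrix if $r=1$. For an ADG the matrix $\Omega$ is diagonal, so all eight rules (6.3) give its usual model.

We use two published facts. First, when $\Omega$ has zeros at the missing lines, the Gaussian LWF model is obtained by requiring $\Omega B$ to be supported on the arrows, and the Gaussian AMP model by requiring this of $B$ ([1]; see also [8]). Second, two CGs on the same vertex set with the same skeleton and the same triplexes are AMP Markov equivalent ([1]; [2], Theorem 3.1). Here a *triplex* is a pair $(\{a,c\},b)$ that induces an immorality or a flag with middle vertex $b$.

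Call a rule *recursive* if the following holds whenever $\tau\neq V$ is a chain component of $G$ from which no arrow leaves. The model $\mathcal N(G)$ consists of all combinations of a marginal distribution in $\mathcal N(G_{V\setminus\tau})$ with a member of some fixed set of conditional distributions of $X_\tau$ given $X_{V\setminus\tau}$.

THEOREM 6.2. *Exactly four coherent rules are recursive, namely those of the form* (6.3) *with $q=0$.*

PROOF. Let $\mathcal N$ be coherent and recursive. Taking $\tau=\{b\}$ in $a\to b\leftarrow c$ shows that the immorality is marginal. Take $\tau=\{c\}$ in the 2-dipath, the fork or the antiflag. The model $\{\sigma_{ac}=0\}$ is not a product of the required kind, since it allows the regression $X_c=X_b+\text{error}$ exactly when $\sigma_{ab}=0$. So these three vees are conditional, and $(s,\varepsilon,\delta,q)=(-1,0,1,0)$.

Conversely, let $q=0$ in (6.3). The conditional distribution of $X_\tau$ is a function of $\Omega_{\tau\tau}$ and the rows $\tau$ of $\Lambda$. These vary independently of the remaining parameters, which describe the model of $G_{V\setminus\tau}$. □

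The values $(p,r)=(0,0)$, $(1,0)$ and $(1,1)$ give the LWF, AMP and multivariate regression models. The value $(0,1)$ combines LWF arrows with covariance lines, the combination called dual to AMP. So among coherent recursive rules, the familiar two choices for lines and two for arrows are exhaustive.

Finally, say that equivalence under $\mathcal N$ is *decided by triples* if $\mathcal N(G)=\mathcal N(G')$ whenever $G$ and $G'$ have the same vertex set and $\mathcal N(G_\alpha)=\mathcal N(G'_\alpha)$ for all $\alpha$ with $|\alpha|\le3$. For a coherent rule, this hypothesis says that $G$ and $G'$ have the same skeleton and that corresponding induced vees have the same type.

THEOREM 6.3. (a) *Exactly four coherent rules give the usual concentration model for every UG and the usual model for every ADG. They are the rules* (6.3) *with $r=0$:*

| $(p,q)$ | Supported on the arrows | Rule |
|---|---|---|
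| $(0,0)$ | $\Omega B$ | LWF |
| $(1,0)$ | $B$ | AMP |
| $(0,1)$ | $\Omega B\Omega^{-1}$ | neither Markov nor recursive |
| $(1,1)$ | $B\Omega^{-1}$ | neither Markov nor recursive |

(b) *LWF and AMP are the only Markov rules that satisfy* C1–C3 *and extend the usual UG and ADG models.*

(c) *AMP is the only coherent rule that extends the usual UG and ADG models and whose equivalence is decided by triples.*

PROOF. Parts (a) and (b) follow from Theorems 5.1, 6.1 and 6.2, since the undirected vee is conditional in (6.3) iff $r=0$.

(c) Under AMP the marginal vees are exactly the triplexes, so equivalence is decided by triples by the result quoted above. For the other three rules let $G$ be $a\to b-c\leftarrow d$. By (6.3), $\sigma_{ad}=0$ throughout $\mathcal N(G)$.

If $p=0$, let $G'$ be $a-b-c-d$. All vees of $G$ and $G'$ are conditional, but $\sigma_{ad}$ does not vanish identically on $\mathcal N(G')$.

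If $p=q=1$, let $G'$ be $a\leftarrow b-c\to d$. All vees of $G$ and $G'$ are marginal. In $\mathcal N(G')$ we have $X_a=-\Lambda_{ab}(\Omega X)_b+Y_a$ and $X_d=-\Lambda_{dc}(\Omega X)_c+Y_d$. Hence $\sigma_{ad}=\Lambda_{ab}\Omega_{bc}\Lambda_{dc}$, which need not vanish. □

REMARK 6.1. The two rules with $q=1$ in Theorem 6.3(a) have a simple description. A parent $a$ acts on its children through $(\Omega X)_a$, that is, through $X_a$ adjusted for its neighbors, rather than through $X_a$ itself. For example, delete $a\to c$ from the complete CG with ordered blocks $\{a,b\},\{m\},\{c\}$. Under both rules the model is
$$B_{ca}\sigma_{aa}+B_{cb}\sigma_{ab}=0,$$
where row $c$ of $B$ contains the regression coefficients of $X_c$ on $X_a,X_b,X_m$. Equivalently,
$$\int f(x_c\mid x_a,x_b,x_m)\,f(x_b\mid x_a)\,dx_b$$
does not depend on $x_a$. This is the constraint of Robins [15] and Verma and Pearl [18]. It is usually derived from a hidden variable, but here it is the meaning of one missing arrow.

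**7. Further research.** The classification concerns nonsingular Gaussian models and rules that are defined on CGs of all sizes, with one kind of line and one kind of arrow. The following questions are not settled here.

1. Which graphs are equivalent under the two rules with $q=1$ in Theorem 6.3(a), and do their equivalence classes have essential graphs in the sense of [2]?
2. What are the coherent rules for graphs with several kinds of edges, as in [10, 14], or with semi-directed cycles?
3. Is there a corresponding classification for discrete variables? Condition C1 would have to be changed, since discrete AMP models can be singular [7].
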